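# A short proof of the Ziv-Zakai-type error bounds for general statistical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** I prove Tsang's two Ziv-Zakai-type bounds, with valley filling and under the original hypotheses, by integrating a single two-point inequality. The inequality does not involve the prior or the transport maps, so it also covers transports that split mass.

## I. Introduction

Bounds of the Ziv-Zakai type convert the difficulty of binary hypothesis testing into a limit on Bayesian estimation [1–3]. Bell and coworkers established them for linear functions of a vector parameter [4], and Jeong, Dytso, and Cardone removed the need for a prior density [5]. Tsang then allowed an arbitrary parameter space and an arbitrary real parameter of interest [6]. His proof rewrites a tail probability of the error until a testing problem appears, strengthens the result by valley filling, and repeats the reduction for a second bound. Other arguments exist for translations of a scalar parameter. Routtenberg and Tabrikian use Hölder's inequality [7]. The shortest argument I know of, written out for a Gaussian model by Ghasemzadeh, Barletta, and Dytso [8, Appendix B], takes the minimum of two joint densities.

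This paper proves the full theorem of Ref. [6] in three displayed lines. The idea is to fix the error level, rather than the separation of the hypotheses. One pair of functions then controls both bounds and all larger separations at once. The earlier proofs are already elementary, and what I offer is a proof with fewer steps, not a new principle. Testing by thresholding the estimate goes back to Kotel'nikov [9] and Refs. [1–3], and the change of variable is Tsang's. Bounding a function of pairs by a sum of two functions of single points is the easy half of Kantorovich duality [10].

## II. Main result

The setting is that of Ref. [6]. A hidden parameter $X$ has prior $\pi$ on a Borel space $(\Theta,\Sigma_\Theta)$. Given $X=\theta$, the observation $Y$ has law $P_\theta$ on a Borel space $(\mathcal Y,\Sigma_{\mathcal Y})$. The parameter of interest $\beta:\Theta\to\mathbb R$ and the estimator $\check\beta:\mathcal Y\to\mathbb R$ are measurable. For a nondecreasing, differentiable $D:[0,\infty)\to[0,\infty)$ with $D(0)=0$ and derivative $\dot D$, put

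$$
\mathsf E\equiv\mathbb E\,D(|\epsilon|),\qquad \epsilon\equiv\check\beta(Y)-\beta(X). \tag{2.1}
$$

When $P_\theta$ and $P_\phi$ have prior probabilities $q$ and $1-q$, the least error probability in deciding between them is

$$
\Pi(\theta,\phi,q)\equiv\inf_{A\in\Sigma_{\mathcal Y}}\big[qP_\theta(A)+(1-q)P_\phi(A^c)\big]. \tag{2.2}
$$

It vanishes if $q$ is $0$ or $1$.

I use three textbook facts about integrals:

- Tonelli's theorem.
- The formula $\int h\circ T\,d\nu=\int h\,d(\nu T^{-1})$ for measurable $T$ and $h\ge0$ [11, Theorem 16.13].
- The inequality $\int_0^x dr\,\dot D(r)\le D(x)-D(0)$ for nondecreasing $D$ [12, Sec. 1.6].

**Theorem 1** (Tsang [6]). *For each $t\ge0$, suppose given sets $\Phi_t,\Phi_t'\in\Sigma_\Theta$ with their restricted $\sigma$-algebras, a measurable map $T_t:\Phi_t\to\Phi_t'$, and a measure $\pi_t$ on $\Phi_t$ such that*

$$
\pi_tT_t^{-1}=\pi\quad\text{on }\Phi_t', \tag{2.3}
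$$

$$
\beta(T_t(\theta))\ge\beta(\theta)+t\quad\text{for }\pi_t\text{-almost every }\theta. \tag{2.4}
$$

*Suppose that, on $\Phi_t$, the measures $\pi$ and $\pi_t$ have densities $f$ and $f_t$ with respect to a measure $\mu$. Define*

$$
g_1(t)\equiv\int_{\Phi_t}d\mu(\theta)\,[f(\theta)+f_t(\theta)]\,\Pi\Big(\theta,T_t(\theta),\frac{f(\theta)}{f(\theta)+f_t(\theta)}\Big), \tag{2.5}
$$

$$
g_2(t)\equiv\int_{\Phi_t}d\mu(\theta)\,2\min\{f(\theta),f_t(\theta)\}\,\Pi\big(\theta,T_t(\theta),\tfrac12\big), \tag{2.6}
$$

*with the first integrand taken to be zero where $f+f_t=0$. Then, for $j=1,2$,*

$$
\mathsf E\ge\mathsf Z_j\equiv\frac12\int_0^\infty dt\,\dot D\Big(\frac t2\Big)\,\mathcal Vg_j(t),
\qquad \mathcal Vg(t)\equiv\sup_{t'\ge t}g(t'). \tag{2.7}
$$

*Proof.* Fix $r>0$. Let $u(\theta)\equiv P_\theta(\check\beta\ge\beta(\theta)+r)$ and $v(\theta)\equiv P_\theta(\check\beta\le\beta(\theta)-r)$ be the probabilities of overshooting and undershooting. If $\beta(\phi)\ge\beta(\theta)+2r$, then $\check\beta\le\beta(\phi)-r$ outside the set $A=\{\check\beta\ge\beta(\theta)+r\}$. Equation (2.2) therefore gives, for every $q$,

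$$
\Pi(\theta,\phi,q)\le q\,u(\theta)+(1-q)\,v(\phi). \tag{2.8}
$$

Take any $t\ge2r$. The integrands of $g_1(t)$ and $g_2(t)$ are both at most $fu+f_t\,(v\circ T_t)$, $\mu$-almost everywhere. Where $f_t>0$ this follows from Eqs. (2.4) and (2.8), and where $f_t=0$ they vanish. By Eq. (2.3),

$$
g_j(t)\le\int_{\Phi_t}u\,d\pi+\int_{\Phi_t'}v\,d\pi\le\int_\Theta(u+v)\,d\pi=\Pr(|\epsilon|\ge r). \tag{2.9}
$$

Since $\dot D\ge0$, it follows that

$$
\mathsf Z_j=\int_0^\infty dr\,\dot D(r)\sup_{t\ge2r}g_j(t)
\le\int_0^\infty dr\,\dot D(r)\Pr(|\epsilon|\ge r)
=\mathbb E\int_0^{|\epsilon|}dr\,\dot D(r)\le\mathsf E. \qquad\blacksquare \tag{2.10}
$$

*Remark 1.* The proof replaces the ten equations (2.15)–(2.24) of Ref. [6]. Two separate arguments there become unnecessary.

- **Valley filling.** The functions $u$ and $v$ do not depend on $t$, so Eq. (2.9) already bounds the supremum. The set inclusion that handles the inequality in Eq. (2.4) handles $t>2r$ as well.
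- **The second reduction to testing.** The functions do not depend on $q$ either, so $g_1$ and $g_2$ are bounded by the same integral.

Extending the argument of Ref. [8] to Theorem 1 would take more steps. It would need joint densities on $\Theta\times\mathcal Y$, the relation between their overlap and $\Pi$, a product inequality for minima to reach $g_2$, and then valley filling. The proof above uses no likelihood function and no property of the optimal test.

*Remark 2.* No measurability assumption has been added. The functions $u$ and $v$ are measurable because $P_\theta$ is a probability kernel, and $\mathcal Vg_j$ is monotone. When $\Sigma_{\mathcal Y}$ is countably generated, as in a standard Borel space, the infimum in Eq. (2.2) can be taken over a countable generating algebra, so $\Pi$ is measurable. Otherwise the proof applies unchanged with upper integrals in Eqs. (2.5) and (2.6).

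*Remark 3.* Equation (2.8) holds for all sufficiently separated pairs, so the pairs need not lie on the graph of a map. Let $\kappa$ be a measure on $\{(\theta,\phi):\beta(\phi)\ge\beta(\theta)+2r\}$, and let $q(\theta,\phi)\in[0,1]$ be measurable. Suppose that the first marginal of $q\kappa$ and the second marginal of $(1-q)\kappa$ are each at most $\pi$. Integrating Eq. (2.8) gives

$$
\int d\kappa(\theta,\phi)\,\Pi\big(\theta,\phi,q(\theta,\phi)\big)\le\int_\Theta(u+v)\,d\pi=\Pr(|\epsilon|\ge r). \tag{2.11}
$$

## III. Examples

Write $Q(x)$ for the probability that a standard normal variable exceeds $x$.

**Example 1.** The classical equality case [4] shows why the threshold test has been kept. Let $X\sim N(0,\tau^2)$, $P_\theta=N(\theta,\sigma^2)$, and $\beta(\theta)=\theta$. The posterior is $N(m(Y),s^2)$, where

$$
m(y)=\frac{\tau^2y}{\tau^2+\sigma^2},\qquad s^2=\frac{\tau^2\sigma^2}{\tau^2+\sigma^2}. \tag{3.1}
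$$

Take $\check\beta=m$, $\Phi_t=\Phi_t'=\mathbb R$, $T_t(\theta)=\theta+t$, and Lebesgue measure for $\mu$, so that $f_t(\theta)=f(\theta+t)$.

For $t=2r$, the optimal test in Eq. (2.5) picks whichever of $\theta$ and $\theta+2r$ has the larger posterior density. It thus picks the latter when $m(Y)\ge\theta+r$, and it is unique up to null sets. This event is exactly the set $A$ in the proof. Equations (2.8) and (2.9) are then equalities for $j=1$, and

$$
g_1(2r)=\Pr(|\epsilon|\ge r)=2Q(r/s). \tag{3.2}
$$

For $D(x)=x^2$ this gives $\mathsf Z_1=\mathsf E=s^2$. Any essentially different family of tests has a weighted error larger than $\Pr(|\epsilon|\ge r)$, and so could not yield Eq. (2.9).

**Example 2.** Equation (2.11) can be informative when Theorem 1 is not. As in Example 2 of Ref. [6], let $\Theta=\mathbb R^p$, $\beta(\theta)=\Vert\theta\Vert$, and $P_\theta=N(\theta,\sigma^2I)$. Take $p\ge2$ and change the prior to

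$$
\pi=\tfrac12\delta_0+\tfrac12\nu, \tag{3.3}
$$

where $\nu$ is the uniform distribution on the sphere of radius $R>0$.

Consider any $T_t$ and $\pi_t$ allowed by Theorem 1, with $t>0$. By Eq. (2.3), $\Vert T_t(\theta)\Vert\le R$ for $\pi_t$-almost every $\theta$. By Eq. (2.4), $\pi_t$ therefore gives no mass to the sphere. If it gave mass to the origin, the same two equations would make $T_t(0)$ a nonzero atom of $\pi$, and there is no such atom. Hence $\pi_t$ and $\pi$ are mutually singular on $\Phi_t$, both integrands vanish almost everywhere, and $\mathsf Z_1=\mathsf Z_2=0$.

Now apply Eq. (2.11) with $\kappa=\delta_0\otimes\nu$, $q=1/2$, and $r=R/2$. Since $\Pi(0,\phi,1/2)=Q(\Vert\phi\Vert/2\sigma)$,

$$
\mathsf E\ge D\Big(\frac R2\Big)\Pr\Big(|\epsilon|\ge\frac R2\Big)\ge D\Big(\frac R2\Big)\,Q\Big(\frac R{2\sigma}\Big). \tag{3.4}
$$

For $D(x)=x^2$, this bound tends to $R^2/8$ as $\sigma\to\infty$, while the constant estimator $R/2$ has error $R^2/4$.

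## IV. Geometric picture

The proof can be pictured as a count. Draw each tested pair $(\theta,\phi)$ as an arrow from $\beta(\theta)$ to $\beta(\phi)$ on the real line, and mark the open window of radius $r$ around the estimate. Every arrow points to the right and has length at least $2r$, so none fits inside the window. Each one starts to the left of the window or ends to the right of it. Charge the arrow to such an endpoint. This is the content of Eq. (2.8).

A point to the left of the window pays only for arrows that leave it. A point to the right pays only for arrows that enter it, and a point inside pays nothing. The outgoing and incoming weights are each bounded by the prior, so the expected charge is at most the probability that $\beta(X)$ lies outside the window. This is Eq. (2.9). Each point may serve as both a start and an end, but it never pays in both roles, so no factor of two is lost.

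The count is unaffected if arrows are lengthened, given smaller weights, or allowed to fan out from one point. These three freedoms correspond to valley filling, the bound $\mathsf Z_2$, and Remark 3.

## References

[1] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," IEEE Trans. Inf. Theory **15**, 386–391 (1969).

[2] S. Bellini and G. Tartara, "Bounds on error in signal parameter estimation," IEEE Trans. Commun. **22**, 340–342 (1974).

[3] D. Chazan, M. Zakai, and J. Ziv, "Improved lower bounds on signal parameter estimation," IEEE Trans. Inf. Theory **21**, 90–93 (1975).

[4] K. L. Bell, Y. Steinberg, Y. Ephraim, and H. L. Van Trees, "Extended Ziv-Zakai lower bound for vector parameter estimation," IEEE Trans. Inf. Theory **43**, 624–637 (1997).

[5] M. Jeong, A. Dytso, and M. Cardone, "Functional properties of the Ziv-Zakai bound with arbitrary inputs," arXiv:2305.02970 (2023); "A comprehensive study on Ziv-Zakai lower bounds on the MMSE," arXiv:2404.04366 (2024).

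[6] M. Tsang, "Ziv-Zakai-type error bounds for general statistical models," arXiv:2306.08660 (2023).

[7] T. Routtenberg and J. Tabrikian, "Classes of lower bounds on outage error probability and MSE in Bayesian parameter estimation," arXiv:1005.0498 (2010).

[8] A. Ghasemzadeh, L. Barletta, and A. Dytso, "Excess estimation error: Bounds and connections to information dimensions," arXiv:2612.33440 (2026).

[9] V. A. Kotel'nikov, *The Theory of Optimum Noise Immunity* (McGraw-Hill, New York, 1959).

[10] C. Villani, *Topics in Optimal Transportation* (American Mathematical Society, Providence, 2003), Chap. 1.

[11] P. Billingsley, *Probability and Measure*, 3rd ed. (Wiley, New York, 1995).

[12] T. Tao, *An Introduction to Measure Theory* (American Mathematical Society, Providence, 2011).
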